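\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}:\ }
\newcommand{\ana}[1]{\medskip\noindent\emph{#1}:\ }

\title{Biometric Identification Systems With Multiple Noisy Enrollments:\\
Full Key Rates Under Individual Secrecy by Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user who enrolls in $N$ biometric identification systems leaves public helper data in each of them, computed from different noisy measurements of one identifier of length $n$. Each system works with its own database only. We require that the keys of any one system stay secret from an eavesdropper whose observation is all $N$ databases. The key capacity of this problem was known for two enrollments with identical channels and for symmetric sources. We determine it for every memoryless source, discrete or continuous. For $N=n^{o(1)}$ systems with the same channels and rates, the region of identification, chosen-key, generated-key, storage, and per-database privacy-leakage rates equals that of a single system. The code publishes a sorted list of short quantized blocks and extracts the keys from their original order. For fixed $N$, it also attains the largest common key rate for every stationary ergodic source on finite alphabets. For fixed $N$ and identical, independent, finite-output measurement channels, we find the exact trade-off between the key rate and the correlation of keys across systems, and the pooled privacy-leakage rate at key capacity. For unlimited enrollments of a memoryless source we obtain perfect secrecy at a positive rate whenever the measurements are dependent; this rate is half the capacity for Gaussian sources.
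\end{abstract}

\section{Introduction}
The identification capacity of a \emph{biometric identification system} (BIS) was found in \cite{willems}. Secret keys and privacy constraints were added in \cite{itw}, building on the source model for key agreement \cite{ac,maurer}, and key generation from a noisy enrollment measurement was analyzed in \cite{gk}. Yachongka and Yagi \cite{yy} combined these features. They characterized the capacity region of a BIS in which each user has a chosen key and a generated key, and showed that allowing the keys to be correlated enlarges the region. In these works a user enrolls once.

A finger or an iris cannot be replaced, so it is enrolled in many systems. Each system takes its own noisy measurement and publishes its own helper data, and records that are harmless separately can together reveal the keys. Boyen \cite{boyen} formulated this problem of reusability and showed that linear codes tolerate additive perturbations of the identifier. Kusters et al.\ \cite{kusters17} proved that the standard linear schemes keep each key secret under any number of enrollments of a binary identifier that satisfies a symmetry condition. Without symmetry, the key capacity was obtained for two enrollments with identical channels by Kusters, G\"unl\"u, and Willems \cite{kgw}, and G\"unl\"u \cite{gunlu} added strong secrecy and bounds on storage and privacy for that case. Other studies assume noiseless enrollment \cite{lai}, decoders that read earlier helper data \cite{kw}, or a computationally bounded eavesdropper \cite{canetti}. Still others require all keys to be jointly secret \cite{gunlu,panja}, in which case the systems must divide the entropy of the identifier among themselves.

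We know of no general solution for three or more noisy enrollments, even for a biased binary source or a Gaussian source. The two standard tools do not provide one. Independent random binning can reveal every measurement after a few enrollments (Sect.\ \ref{sec:bin}), and the analysis of linear codes relies on a uniform source with symmetric noise. It is thus natural to ask whether an asymmetric identifier must lose key rate when it is reused.

In this paper we show that it need not. Throughout, the eavesdropper observes the helper data of all systems and nothing else, secrecy is required for the keys of each system separately, and encoders may be stochastic. With $n$ the length of the identifier, the results are as follows.
\begin{itemize}[leftmargin=*]
\item For every memoryless source and $n^{o(1)}$ systems with the same channels and rates, the entire five-dimensional region of \cite{yy} remains the capacity region, with privacy leakage measured per database (Theorem \ref{th1}).
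\item For a fixed number of possibly different systems and any stationary ergodic source on finite alphabets, the largest common key rate is the smallest of the single-system capacities (Theorem \ref{th2}).
\item Reuse has two other costs: keys in different systems become correlated given the helper data, and the pooled databases reveal more about the identifier. For a fixed number of identical, independent, finite-output measurements, we determine the first cost exactly, and the second at key capacity (Theorem \ref{th3}).
\item For memoryless sources with dependent measurements, a positive key rate is achievable with perfect secrecy under infinitely many enrollments. The full rate is achievable in this case if a vanishing fraction of key symbols may be wrong (Theorem \ref{th4}).
\end{itemize}

The idea is to run an identification system inside a single user. We cut the measurement into $m$ blocks of length $b\approx(\log m)/r$ and publish the quantized blocks in sorted order. If $r$ is below the identification capacity, the decoder can identify almost all of its own blocks in this list. It thereby learns the original order, which carries $\log m!\approx nr$ bits. On the other hand, permuting the blocks of the identifier changes none of the sorted lists, so no number of lists reveals the order. Exchangeability, which every memoryless source has, takes the place of the symmetry needed by linear codes.

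Several ingredients are known. Protecting reuse by a group invariance goes back to \cite{boyen,kusters17}. A permutation recovered by bipartite matching was used as a key in the wireless protocol of Liu et al.\ \cite{liu}. Recovering the order is the database alignment problem \cite{cmk,sge,dck}, for which almost exact recovery up to the mutual information is due to Shirani, Garg, and Erkip \cite{sge}. The saving of $\log m!$ bits from discarding an order appears in \cite{vg}. Our contribution is to show that sorting can replace binning with no loss in any of the five rates, and that the resulting code solves the multiple-enrollment problem.

Section \ref{sec2} describes the model and Sect.\ \ref{sec3} states the results. Section \ref{sec4} compares them with earlier ones and gives examples, and Sect.\ \ref{sec5} concludes. The proofs are in the Appendixes.

\section{Notation and System Model}\label{sec2}
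Logarithms are to base 2, $[1:m]=\{1,\dots,m\}$, and $(x)^+=\max\{x,0\}$. Alphabets of random variables (RVs) are standard Borel spaces unless they are said to be finite. Keys and helper data take finitely many values. Asymptotic notation refers to $n\to\infty$.

There are $M_I$ users and $N$ systems, where $N$ may depend on $n$. The source is $P_X$, the enrollment channel is $P_{Y|X}$, and the identification channel is $P_{Z|X}$. We write $(X,Y,Z)\sim P_XP_{Y|X}P_{Z|X}$. User $i$ has a hidden identifier $X^n(i)$, of which system $l$ obtains a measurement $Y_l^n(i)$. The tuples $(X,Y_1,\dots,Y_N)$ are independent and identically distributed (i.i.d.) over symbols and users, and each pair $(X,Y_l)$ has law $P_XP_{Y|X}$. The joint law is otherwise arbitrary, so the enrollment noises may be dependent across systems.

In the \emph{Enrollment Phase}, system $l$ receives a chosen key $S_{C,l}(i)$, uniform on $[1:M_C]$, and computes
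\[
(J_l(i),S_{G,l}(i))=e_l\big(Y_l^n(i),S_{C,l}(i)\big)\in[1:M_J]\times[1:M_G].
\]
The encoder may be stochastic. Chosen keys and encoder randomness are independent of each other and of the sources, and are drawn afresh for every user and system. The helper-data database $\bm J_l=(J_l(1),\dots,J_l(M_I))$ is public. We write $S_l(i)=(S_{C,l}(i),S_{G,l}(i))$ for the pair of keys.

In the \emph{Identification Phase}, an unknown user $W$ visits system $l$. The system observes the output $Z^n$ of the memoryless channel $P_{Z|X}$ with input $X^n(W)$ and fresh noise, and estimates $(W,S_l(W))$ by $d_l(Z^n,\bm J_l)$. No encoder or decoder reads the database of another system.

\section{Problem Formulation and Main Results}\label{sec3}
\begin{definition}\label{def1}
Let $\Gamma\ge0$. A tuple $(R_I,R_C,R_G,R_J,R_L)\in\mathbb R_+^5$ is $\Gamma$-achievable with $N$ enrollments if there is a sequence of codes with $\log(M_IM_CM_G)=O(n)$ such that, uniformly in $l$ and $i$,
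\begin{gather}
\Pr\{d_l(Z^n,\bm J_l)\ne(W,S_l(W))\mid W=i\}=o(1),\label{c:err}\\
\log M_I\ge nR_I-o(n),\quad \log M_C\ge nR_C-o(n),\quad H(S_{G,l}(i))\ge nR_G-o(n),\label{c:rates}\\
\log M_J\le nR_J+o(n),\quad I(X^n(i);J_l(i))\le nR_L+o(n),\label{c:cost}\\
I(S_{C,l}(i);S_{G,l}(i))\le n\Gamma,\label{c:corr}\\
I(S_l(i);\bm J_1,\dots,\bm J_N)=o(n).\label{c:sec}
\end{gather}
The closure of the set of such tuples is denoted by $\mathcal R_N(\Gamma)$.
\end{definition}

For $N=1$ this is the problem of \cite{yy}, with stochastic encoding allowed. The new requirement is that \eqref{c:sec} involves all databases. Put
\[
R_K=R_C+R_G-\min\{\Gamma,R_C,R_G\}=\max\{R_C,\,R_G,\,R_C+R_G-\Gamma\}.
\]
Let $\mathcal R^*(\Gamma)$ be the closure of the set of tuples in $\mathbb R_+^5$ that satisfy
\begin{equation}\label{region}
\begin{aligned}
R_I+R_K&\le I(Z;U),\\
R_J&\ge I(Y;U)-I(Z;U)+R_I+R_C,\\
R_L&\ge I(X;U)-I(Z;U)+R_I
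\end{aligned}
\end{equation}
for some $U$ with $Z-X-Y-U$ and $I(Y;U)<\infty$. For finite alphabets this is the single-enrollment region of \cite[Theorem 1]{yy}, with its three key constraints merged into one.

\begin{theorem}\label{th1}
For every memoryless source as in Sect.\ \ref{sec2}, every $\Gamma\ge0$, and every $N=n^{o(1)}$, in particular every fixed $N$,
\[
\mathcal R_N(\Gamma)=\mathcal R^*(\Gamma).
\]
Moreover, every neighborhood of a point of $\mathcal R^*(\Gamma)$ contains a tuple that, for some $\lambda>0$, is achievable whenever $N\le n^\lambda$. It is achieved with the same encoder and decoder in all systems, and with the left-hand side of \eqref{c:sec} exponentially small in $n$.
\end{theorem}

The remaining results concern one user and one generated key $S_l$ per system, with no constraint on storage or privacy. Write $J^N=(J_1,\dots,J_N)$. We say that the \emph{key rate} $R$ is achievable if $\log M_G=O(n)$, each system recovers its key with probability $1-o(1)$, and, uniformly in $l$,
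\[
H(S_l)\ge nR-o(n),\qquad I(S_l;J^N)=o(n).
\]
The \emph{key capacity} is the supremum of such $R$. By Fano's inequality,
\begin{equation}\label{basic}
H(S_l)\le I(J_l,S_l;Z^n)+o(n)\le I(Y_l^n;Z^n)+o(n).
\end{equation}
Taking $U$ in Theorem \ref{th1} to be a fine quantization of $Y$ gives the matching lower bound.

\begin{corollary}\label{cor1}
For every memoryless source and $N=n^{o(1)}$, the key capacity is $I(Y;Z)$.
\end{corollary}

A source with memory is not exchangeable, but its blocks are close enough to independent for the conclusion to survive. In the next theorem the systems may also use different sensors, and no Markov structure is assumed.

\begin{theorem}\label{th2}
Fix $N$. Let $(Y_{1,t},Z_{1,t},\dots,Y_{N,t},Z_{N,t})_{t\ge1}$ be a stationary ergodic process on a finite alphabet. If system $l$ enrolls $Y_l^n$ and decodes from $(Z_l^n,J_l)$, then the key capacity is
\[
\min_{1\le l\le N}\ \lim_{n\to\infty}\frac1nI(Y_l^n;Z_l^n).
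\]
\end{theorem}

In \cite{yy}, two keys can exceed the usual sum-rate bound because they are correlated. The same happens here across systems. The next theorem shows how much correlation is needed, and how much privacy is lost when the databases are pooled.

\begin{theorem}\label{th3}
In the memoryless model, fix $N\ge2$ and let $Y_1,\dots,Y_N,Z$ be conditionally i.i.d.\ given $X$, with values in a finite alphabet.
\begin{enumerate}[label=(\roman*)]
\item Let $\Delta\ge0$. Under the additional constraint $I(S_l;S_{l'}|J^N)\le n\Delta+o(n)$ for all $l\ne l'$, the key capacity is
\[
\min\Big\{I(Y;Z),\ \frac{I(Y;Z)+\Delta}{2}\Big\}.
\]
\item Every sequence of codes that achieves the key rate $I(Y;Z)$ satisfies
\[
\frac1nI(X^n;J^N)\to I(X;Y_1,\dots,Y_N)-I(Y;Z).
\]
\end{enumerate}
\end{theorem}

The case $\Delta=0$ means that each key stays secret after any one other key is stolen. This protection costs exactly half of the capacity, whatever the value of $N\ge2$.

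Finally, we let the number of enrollments be infinite at each block length. If $I(Y;Z)<\infty$, let $g$ be the density of $P_{YZ}$ with respect to $P_YP_Z$, and define
\begin{equation}\label{cycle}
I^\circ(Y;Z)=-\log\iint\Big(\int\sqrt{g(y,z)g(y',z)}\,dP_Z(z)\Big)^2dP_Y(y)\,dP_Y(y').
\end{equation}
For finite alphabets this is the order-2 cycle mutual information of \cite{cmk}. The inner integral is the Bhattacharyya coefficient of $P_{Z|Y=y}$ and $P_{Z|Y=y'}$, so $I^\circ(Y;Z)>0$ whenever $Y$ and $Z$ are dependent.

\begin{theorem}\label{th4}
Consider the memoryless model with $0<I(Y;Z)<\infty$ and infinitely many systems. In each case below there is a sequence of codes, common to all systems, in which $S_l$ is a uniform permutation of $[1:m]$ with $\log m!=nr-o(n)$, and $S_l$ is independent of $(J_1,J_2,\dots)$ for every $l$ and $n$.
\begin{enumerate}[label=(\roman*)]
\item If $0<r<I(Y;Z)$, the expected fraction of wrongly decoded entries of $S_l$ tends to zero.
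\item If $0<r<\frac12I^\circ(Y;Z)$, all of $S_l$ is decoded correctly with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

When $I(Y;Z)=\infty$, the theorem can be applied to quantized measurements. Theorem \ref{th1} is proved in Appendixes A and B, and Theorems \ref{th2}--\ref{th4} in Appendixes C--E.

\begin{remark}
The blocks have length $O(\log n)$, so the codebook has size polynomial in $n$. For finite alphabets and fixed rates, enrolling a user and testing one record therefore take polynomially many arithmetic operations. However, our error bound decays only as $n^{-\lambda}$, with $\lambda$ small near the boundary of the region. We make no claim about short block lengths.
\end{remark}

\section{Special Cases and Examples}\label{sec4}
\subsection{Connections to Previous Results}
With $N=1$, Theorem \ref{th1} gives the region of \cite{yy}. With $N=2$ and identical channels, Corollary \ref{cor1} gives the key capacity found in \cite{kgw,gunlu}. For a symmetric binary identifier it gives the rate attained by the linear schemes in \cite{kusters17,kgw}. Those schemes have zero leakage for every $N$, so on symmetric sources their guarantee is stronger than ours. Corollary \ref{cor1} shows that the symmetry condition is not needed for the rate. It applies, for example, to a memory cell whose probability $X\in[0,1]$ of reading 1 has an arbitrary distribution.

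The secrecy condition \eqref{c:sec} is imposed on one system at a time, as in \cite{kusters17,kgw} and the multi-enrollment model of \cite{gunlu}. It cannot be strengthened to joint secrecy of independent keys at the same rates. One sequence $Z^n$ decodes all keys, so their total rate would then be at most $I(X;Z)$.

\subsection{Examples of Binary Sources}\label{sec:bin}
Let $P_X(1)=1/4$, and let all measurements pass through independent binary symmetric channels with crossover probability $0.1$. Then
\[
H(X)\approx0.811,\quad H(Y|X)\approx0.469,\quad H(Y|Z)\approx0.652,\quad I(Y;Z)\approx0.229.
\]
Suppose that each system uses independent random binning at a rate just above $H(Y|Z)$, which is optimal for one enrollment. For $N\ge5$,
\[
H(Y_1,\dots,Y_N)\le H(X)+NH(Y|X)<NH(Y|Z).
\]
By exchangeability, this implies all the Slepian--Wolf inequalities. Five records thus reveal all five measurements, and hence all keys generated from them.

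In contrast, the code of Theorem \ref{th1} keeps the key rate $0.229$ for every fixed $N$. By Theorem \ref{th3}(ii), the pooled privacy-leakage rate at this key rate is about $0.366$ for $N=2$ and $0.464$ for $N=3$, and it increases to $H(X)-I(Y;Z)\approx0.582$.

\subsection{Examples of Gaussian Sources}
Let $X,Y,Z$ be jointly Gaussian with unit variances, where $Y$ and $Z$ have correlations $\rho_1$ and $\rho_2$ with $X$, and $0<|\rho_1|,|\rho_2|<1$. Put $\rho=\rho_1\rho_2$. The region \eqref{region} is evaluated for this source in \cite[Theorem 3]{yy}. By Theorem \ref{th1}, that parametric form is also the capacity region for $n^{o(1)}$ enrollments. In particular, the key capacity is $-\frac12\log(1-\rho^2)$.

The squared inner integral in \eqref{cycle} equals $\exp\{-\rho^2(y-y')^2/(4(1-\rho^2))\}$, and its mean is $\sqrt{1-\rho^2}$. Hence $I^\circ(Y;Z)=I(Y;Z)$, in agreement with the alignment threshold of \cite{dck}. By Theorem \ref{th4}(ii), every rate below half the key capacity is achievable with perfect secrecy under unlimited enrollments.

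\section{Conclusion and Future Work}\label{sec5}
For memoryless identifiers, $n^{o(1)}$ noisy enrollments at equal rates leave the capacity region of the BIS unchanged, provided that secrecy is required for each system's keys separately and privacy is measured per database. No symmetry of the source is needed.

Three questions remain open. First, we do not know whether the rate $I(Y;Z)$ is achievable for every source with both unlimited enrollments and exact key recovery. The sorted lists never leak the key, but the short check strings that correct the last alignment errors may do so cumulatively. Second, we have determined the pooled privacy leakage only at key capacity. Third, we have not treated an eavesdropper who has her own measurement of the identifier.

\section*{Appendix A: Proof of Theorem \ref{th1}}
\subsection*{A. Converse Part}
It suffices to consider one system, so we drop the index $l$. The argument is that of \cite{yy}, adapted to stochastic encoders and general alphabets. Let $X^n,Y^n,Z^n,J$, and $S=(S_C,S_G)$ refer to the identified user, whose index $W$ we take to be uniform. Their joint law does not depend on the value of $W$, and the other users' records are independent of them. Fano's inequality therefore gives $H(S|J,Z^n)=o(n)$ and
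\[
nR_I-o(n)\le I(W;Z^n|\bm J)\le I(W,\bm J;Z^n)=I(J;Z^n).
\]

Let $V=(J,S)$ and $U=(V,Z^{T-1},T)$, where $T$ is uniform on $[1:n]$ and independent of everything else. Identify $(X,Y,Z)$ with $(X_T,Y_T,Z_T)$. Then $Z-X-Y-U$ holds, and
\begin{equation}\label{single}
I(V;Z^n)=nI(Z;U),\qquad I(V;X^n)\ge nI(X;U),\qquad I(V;Y^n)\ge nI(Y;U).
\end{equation}
The equality is the chain rule. The first inequality follows from
\[
I(V;X^n)=\sum_tI(V,X^{t-1};X_t)=\sum_tI(V,X^{t-1},Z^{t-1};X_t),
\]
which uses the Markov chain $Z^{t-1}-(V,X^{t-1})-X_t$. The second is proved in the same way, and it shows that $I(Y;U)<\infty$.

\ana{Analysis of Identification and Key Rates}
By \eqref{c:sec} and the two consequences of Fano's inequality,
\begin{equation}\label{hs}
nI(Z;U)=I(J;Z^n)+H(S|J)-H(S|J,Z^n)\ge nR_I+H(S)-o(n).
\end{equation}
Moreover, \eqref{c:rates} and \eqref{c:corr} give $H(S)\ge nR_K-o(n)$.

\ana{Analysis of Storage Rate}
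We have
\begin{align*}
\log M_J&\ge I(J;Y^n,S_C)\ge I(V;Y^n,S_C)-H(S)\overset{\rm(a)}=I(V;Y^n)+\log M_C-H(S)\\
&\overset{\rm(b)}\ge n\big(I(Y;U)-I(Z;U)+R_I+R_C\big)-o(n),
\end{align*}
where (a) holds because $S_C$ is part of $V$ and is independent of $Y^n$, and (b) uses \eqref{single} and \eqref{hs}.

\ana{Analysis of Privacy-Leakage Rate}
Likewise,
\[
I(X^n;J)\ge I(X^n;V)-H(S)\ge n\big(I(X;U)-I(Z;U)+R_I\big)-o(n).
\]
Thus \eqref{region} holds up to $o(1)$ terms, and the tuple lies in the closed set $\mathcal R^*(\Gamma)$.\qed

\subsection*{B. Direct Part (Achievability)}
\step{Parameter Settings}
Fix a tuple and an RV $U$ that satisfy \eqref{region}. If $I(Z;U)=0$, then $R_I=R_C=R_G=0$ and a constant code suffices. Otherwise take $0<\epsilon<I(Z;U)/2$ and set
\[
R_I'=(R_I-3\epsilon)^+,\qquad \theta=I(Z;U)-\epsilon,\qquad r=\theta-R_I'-\epsilon.
\]
Then $r>0$, and
\begin{equation}\label{rlow}
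r\ge I(Z;U)-R_I-2\epsilon\ge R_K-2\epsilon.
\end{equation}
Split each sequence into $m$ blocks of length $b$, ignoring the remainder, where
\begin{equation}\label{bm}
b=\lceil(\log n)/r\rceil,\qquad m=\lfloor n/b\rfloor.
\end{equation}
We write $Y_{[j]}$ and $Z_{[j]}$ for the $j$th blocks. By \eqref{bm} and Stirling's formula,
\begin{equation}\label{stirling}
m\le2^{br},\qquad m=o(n),\qquad mb=n-o(n),\qquad \log m!=nr-o(n).
\end{equation}
Let $M_I=\lceil2^{nR_I'}\rceil$, and define the key lengths
\[
k_C=\lfloor n(R_C-3\epsilon)^+\rfloor,\qquad k_G=\lfloor n(R_G-3\epsilon)^+\rfloor,\qquad k_\Gamma=\min\{\lfloor n\Gamma\rfloor,k_C,k_G\}.
\]
Put $k=k_C+k_G-k_\Gamma$. Either $k=0$ or, by \eqref{rlow},
\begin{equation}\label{klen}
k\le n(R_K-3\epsilon)+1\le n(r-\epsilon)+1.
\end{equation}

\step{Codebook Generation}
The quantizer for one block is supplied by the following lemma, which is proved in Appendix B.

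\begin{lemma}\label{lem:q}
There is $c>0$ such that, for all large $b$, there are a stochastic map $Y^b\mapsto A$ into $\mathcal A=[1:\lceil2^{b(I(Y;U)+\epsilon)}\rceil]$ and a set $\mathcal D\subset\mathcal A\times\mathcal Z^b$ with
\begin{align}
\Pr\{(A,Z^b)\notin\mathcal D\}&\le2^{-cb},\label{q1}\\
\Pr\{(a,Z^b)\in\mathcal D\}&\le2^{-b\theta}\quad\text{for every fixed }a\in\mathcal A,\label{q2}\\
I(X^b;A)&\le b(I(X;U)+\epsilon).\label{q3}
\end{align}
\end{lemma}

Set $\lambda=\frac13\min\{c/r,\epsilon/r,1\}$ and $d=\lceil mn^{-2\lambda}\rceil$, and assume $N\le n^\lambda$. Identify $[1:m]$ with a subset of the field of size $2^{\lceil\log m\rceil}$. Over this field, fix a Reed--Solomon code of length $m$ with $2d$ parity checks. A vector is determined by its syndrome together with any vector at Hamming distance at most $d$ from it. The syndrome has $f=2d\lceil\log m\rceil=O(n^{1-2\lambda})$ bits, so
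\begin{equation}\label{nf}
Nf=o(n).
\end{equation}
We also use a map $h$ from the permutations of $[1:m]$ to $\{0,1\}^k$, which is chosen below.

\step{Encoding (Enrollment)}
Every system treats every user as follows.
\begin{enumerate}
\item Quantize $Y_{[1]},\dots,Y_{[m]}$ independently to obtain $A_1,\dots,A_m$.
\item Sort these values, breaking ties by i.i.d.\ labels uniform on $[0,1]$. Let $\Lambda$ be the sorted list and $\Pi(j)$ the rank of block $j$, so that $\Lambda(\Pi(j))=A_j$.
\item Compute the syndrome $F$ of $(\Pi(1),\dots,\Pi(m))$.
\item Split $K=h(\Pi)$ into $K'$ of $k_C$ bits and $K''$ of $k_G-k_\Gamma$ bits. Given the $k_C$-bit chosen key $S_C$, output
\[
J=(\Lambda,\ F,\ S_C\oplus K'),\qquad S_G=(\text{the first $k_\Gamma$ bits of }S_C,\ K'').
\]
\end{enumerate}
The masking and the sharing of bits in the last step are taken from \cite{yy}.

\step{Decoding (Identification)}
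The decoder tests each record in its database. For each $j$, it sets $\widetilde\Pi(j)$ to the unique $p$ with $(\Lambda(p),Z_{[j]})\in\mathcal D$, or to 1 if there is no unique such $p$. It then looks for the vector $\widehat\Pi$ with syndrome $F$ within distance $d$ of $\widetilde\Pi$. The record is \emph{accepted} if $\widehat\Pi$ exists, is a permutation, and satisfies $(\Lambda(\widehat\Pi(j)),Z_{[j]})\in\mathcal D$ for at least $m-d$ values of $j$. If exactly one record is accepted, the decoder outputs its index and computes both keys from $h(\widehat\Pi)$ and $S_C\oplus K'$. Otherwise it declares an error.

\step{Evaluations of Performance}
For one user, let $\Lambda_l,\Pi_l,F_l,K_l$ be the variables of system $l$. The next lemma is the reason that the code can be reused.

\begin{lemma}\label{lem:s}
Suppose that the tuples of quantized blocks $(A_{l,j})_l$, $j\in[1:m]$, are i.i.d., where $l$ ranges over finitely or countably many systems. Then each $\Pi_l$ is uniform on the permutations of $[1:m]$ and independent of the collection $\bm\Lambda$ of all sorted lists.
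\end{lemma}
\begin{proof}
Attach the tie-breaking labels of all systems to their blocks. The resulting $m$ tuples are i.i.d., so replacing tuple $j$ by tuple $\sigma(j)$, for a fixed permutation $\sigma$, preserves their joint law. This replacement leaves every sorted list unchanged and turns $\Pi_l$ into $\Pi_l\circ\sigma$. Hence $(\Pi_l\circ\sigma,\bm\Lambda)$ and $(\Pi_l,\bm\Lambda)$ have the same law for every $\sigma$. Averaging over $\sigma$ proves the claim.
\end{proof}

We also need a standard form of privacy amplification, which is derived in Appendix B.

\begin{lemma}\label{lem:h}
Let $\Pi$ be uniform on a set of $M$ binary strings of equal length, and independent of $\bm\Lambda$. Let $B$ be any RV with at most $2^\beta$ values. If $h$ is a uniformly random linear map into $\{0,1\}^k$, independent of $(\Pi,\bm\Lambda,B)$, then
\[
k-H(h(\Pi)|\bm\Lambda,B,h)\le\frac{2^{k+\beta}}{M\ln2}.
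\]
\end{lemma}

\ana{Analysis of Error Probability}
Consider the record of the true user. Call position $j$ \emph{bad} if $(A_j,Z_{[j]})\notin\mathcal D$, or if $(A_{j'},Z_{[j]})\in\mathcal D$ for some $j'\ne j$. Different blocks are independent, so \eqref{q1} and \eqref{q2} give
\begin{equation}\label{bad}
\Pr\{j\text{ is bad}\}\le2^{-cb}+m2^{-b\theta}\le2^{-cb}+2^{-b(\theta-r)}.
\end{equation}
This is at most $2n^{-3\lambda}$. By Markov's inequality, there are at most $d$ bad positions with probability at least $1-2n^{-\lambda}$. At every other position $\widetilde\Pi(j)=\Pi(j)$. On this event, therefore, $\widehat\Pi=\Pi$ and the record is accepted.

The record of any other user is independent of $Z^n$. It is accepted only if, for some permutation and some set of $m-d$ positions, all the corresponding pairs lie in $\mathcal D$. The blocks of $Z^n$ are independent. By \eqref{q2}, \eqref{stirling}, and the union bound, some wrong record is accepted with probability at most
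\[
M_I\,m!\,2^m\,2^{-b\theta(m-d)}=2^{n(R_I'+r-\theta)+o(n)}=2^{-n\epsilon+o(n)}.
\]
This proves \eqref{c:err} for every choice of $h$.

\ana{Analysis of Secrecy Leakage}
Let $E=(\bm\Lambda,F_1,\dots,F_N)$ for the given user, and put $\xi_l=k-H(K_l|E)\ge0$. If $k=0$, then $\xi_l=0$. Otherwise, represent permutations by binary strings and draw $h$ as in Lemma \ref{lem:h}. Lemmas \ref{lem:s} and \ref{lem:h}, together with \eqref{stirling}, \eqref{klen}, and \eqref{nf}, give
\[
\mathbb E_h\sum_{l=1}^N\xi_l\le\frac{N2^{k+Nf}}{m!\ln2}\le2^{-n\epsilon+o(n)}.
\]
Fix one $h$ for which the sum satisfies this bound. It serves all systems and all users. Then
\begin{align*}
H(S_l|\bm J_1,\dots,\bm J_N)&\overset{\rm(c)}=H(S_{C,l},K_l''\mid E,\,S_{C,l}\oplus K_l')\\
&=H(K_l\mid E,\,S_{C,l}\oplus K_l')\overset{\rm(d)}=H(K_l|E)=k-\xi_l,
\end{align*}
where
\begin{enumerate}[label=(\alph*),start=3]
\item holds because the other users' records and this user's masked keys in the other systems are jointly independent of $(E,K_l,S_{C,l})$, the chosen keys being uniform and independent;
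\item holds because $S_{C,l}\oplus K_l'$ is independent of $(K_l,E)$.
\end{enumerate}
Since $H(S_l)\le k$, the left-hand side of \eqref{c:sec} is at most $\xi_l\le2^{-n\epsilon+o(n)}$.

\ana{Analysis of Key Rates and Key Correlation}
The RV $K''$ is independent of $S_C$. Hence $I(S_C;S_G)=k_\Gamma\le n\Gamma$ and $H(S_G)=k_\Gamma+H(K'')\ge k_G-\xi_l$. Also, $\log M_C=k_C$.

\ana{Analysis of Storage Rate}
Since $m\le2^{br}\le|\mathcal A|$, the number of sorted lists is $\binom{|\mathcal A|+m-1}{m}\le(2|\mathcal A|)^m/m!$. Therefore
\[
\log M_J\le n\big(I(Y;U)+\epsilon-r+R_C\big)+o(n)\le n(R_J+3\epsilon)+o(n),
\]
where the last step uses \eqref{rlow} and \eqref{region}.

\ana{Analysis of Privacy-Leakage Rate}
The masked key is independent of $(X^n,\Lambda,F)$, so
\begin{align*}
I(X^n;J)&\le I(X^n;\Lambda,\Pi)-I(X^n;\Pi|\Lambda)+f\\
&\overset{\rm(e)}\le mI(X^b;A)-I(Z^n;\Pi|\Lambda)+f\\
&\overset{\rm(f)}\le n\big(I(X;U)+\epsilon-r\big)+o(n)\le n(R_L+3\epsilon)+o(n),
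\end{align*}
where
\begin{enumerate}[label=(\alph*),start=5]
\item holds because $(\Lambda,\Pi)$ is computed from $A_1,\dots,A_m$ and independent labels, and because $(\Lambda,\Pi)-X^n-Z^n$ is a Markov chain;
\item uses \eqref{q3}, the equality $H(\Pi|\Lambda)=\log m!$ from Lemma \ref{lem:s}, and the bound $H(\Pi|\Lambda,Z^n)\le f+H(\Pi|\Lambda,F,Z^n)=o(n)$ from Fano's inequality.
\end{enumerate}

Thus a tuple within $3\epsilon$ of the given one in each coordinate is achievable whenever $N\le n^\lambda$. If $N=n^{o(1)}$, this condition holds for every $\epsilon$ and all large $n$. Letting $\epsilon\downarrow0$ completes the proof.\qed

\section*{Appendix B: Proofs of Lemmas \ref{lem:q} and \ref{lem:h}}
\noindent\emph{Proof of Lemma \ref{lem:q}}:
We use soft covering and the likelihood encoder \cite{hayashi,cuff}. Choose a finite-valued function $\bar U$ of $U$ with $I(Z;\bar U)>\theta$. Let $\imath$ denote information density. The variables $\imath(\bar U;Y)$ and $\imath(\bar U;Z)$ are bounded above and satisfy $\mathbb E\,2^{-\imath}\le1$. Chernoff's bound therefore applies to both tails of their i.i.d.\ sums.

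Draw codewords $u(a)$, $a\in\mathcal A$, independently from $P_{\bar U}^b$. Given the codebook, define a law $Q$ as follows: $A$ is uniform, $Y^b$ is generated from $u(A)$ by $P_{Y|\bar U}$, and $(X^b,Z^b)$ is generated from $Y^b$ by $P_{XZ|Y}$. The quantizer is $Q_{A|Y^b}$, defined arbitrarily where $Q_{Y^b}$ has zero density. Let $P$ be the law obtained by applying it to the true source. The two laws have the same conditional distribution given $Y^b$, so their total variation distance $\tau$ equals that between $P_Y^b$ and $Q_{Y^b}$.

The density of $Q_{Y^b}$ with respect to $P_Y^b$ is the average over $a$ of $2^{\imath(u(a);y^b)}$. Split each term according to whether $\imath$ exceeds $\gamma=b(I(Y;U)+\epsilon/2)$. The average of the lower parts has variance at most $2^\gamma/|\mathcal A|$. This gives the soft-covering bound
\[
\mathbb E\tau\le\Pr\{\imath(\bar U^b;Y^b)>\gamma\}+\tfrac12\sqrt{2^\gamma/|\mathcal A|},
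\]
which is exponentially small in $b$.

Let $\mathcal D=\{(a,z^b):\imath(u(a);z^b)\ge b\theta\}$. For each fixed codeword, $2^{\imath(u(a);Z^b)}$ has mean 1 under $P_Z^b$, so Markov's inequality gives \eqref{q2}. Also, $\mathbb E\,Q(\mathcal D^c)=\Pr\{\imath(\bar U^b;Z^b)<b\theta\}$ is exponentially small. Hence there is $c>0$ such that $\tau+Q(\mathcal D^c)\le2^{-cb}$ with probability tending to one over the codebook. This inequality implies \eqref{q1}.

Next,
\[
I_Q(X^b;A)\le\frac1{|\mathcal A|}\sum_aD\big(P_{X|\bar U}^b(\cdot|u(a))\,\big\|\,P_X^b\big),
\]
and the right-hand side has mean $bI(X;\bar U)\le bI(X;U)$. By Markov's inequality, it is at most $b(I(X;U)+\epsilon/2)$ with probability bounded away from zero. For large $b$, fix a codebook with both properties. Couple $P$ and $Q$ so that the outcomes differ with probability $\tau$. Conditioning on whether they differ gives
\[
H_Q(A|X^b)\le H_P(A|X^b)+1+\tau\log|\mathcal A|.
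\]
Since $H_P(A)\le\log|\mathcal A|=H_Q(A)$, we obtain $I_P(X^b;A)\le I_Q(X^b;A)+1+\tau\log|\mathcal A|$. This proves \eqref{q3} for large $b$.\qed

\medskip
\noindent\emph{Proof of Lemma \ref{lem:h}}:
By \cite[Theorem 3]{bbcm}, if an RV has collision probability $p$ and $h$ is drawn from a universal family of maps into $\{0,1\}^k$, then the entropy of the hash value given $h$ is at least $k-2^kp/\ln2$. Random linear maps form such a family. Apply this result conditionally on $(\bm\Lambda,B)$. A collision probability is at most the largest probability, and
\[
\mathbb E\max_\pi P(\pi|\bm\Lambda,B)=\mathbb E\sum_v\max_\pi\Pr\{\Pi=\pi,B=v\mid\bm\Lambda\}\le\frac{2^\beta}{M}.
\]
The lemma follows.\qed

\section*{Appendix C: Proof of Theorem \ref{th2}}
The converse is \eqref{basic} with $Z_l^n$ in place of $Z^n$. For the direct part, take $0<r<\theta$ below the claimed capacity, and define $b$ and $m$ by \eqref{bm}. System $l$ sorts its unquantized blocks $A_{l,j}=Y_{l,[j]}$. It publishes $J_l=(\Lambda_l,F_l)$ and uses the key $S_l=\Pi_l$. The parameter $d$ of the Reed--Solomon code is chosen below.

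Let $P$ be the law of the first $mb$ symbols of the whole process, and let $Q$ be the product of its $m$ block marginals. If $H_s$ is the entropy of $s$ consecutive symbols, then
\begin{equation}\label{div}
D(P\|Q)=mH_b-H_{mb}=o(n),
\end{equation}
because $b\to\infty$ and $H_s/s$ converges.

\ana{Analysis of Error Probability}
Fix $l$ and drop it from the notation. Let
\[
\mathcal D=\{(y^b,z^b):P(y^b,z^b)>2^{b\theta}P(y^b)P(z^b)\}.
\]
Then \eqref{q2} holds. By the Shannon--McMillan--Breiman theorem and stationarity, the expected number of positions with $(A_j,Z_{[j]})\notin\mathcal D$ is $o(m)$.

Fix $\eta>0$. Let $\mathcal E$ be the event that at least $\eta m$ positions $j$ have a false match, that is, an index $j'\ne j$ with $(A_{j'},Z_{[j]})\in\mathcal D$. On $\mathcal E$ there is a set $\mathcal T$ of at least $\eta m/4$ positions, each of which has a false match outside $\mathcal T$. To see this, select one false match for each such position and color all positions red or blue at random. Keep the red positions whose selected match is blue. The expected number kept is at least $\eta m/4$.

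Under $Q$, fix $\mathcal T$ and condition on the blocks outside it. The blocks $Z_{[j]}$, $j\in\mathcal T$, are independent, and each matches some outside block with probability at most $m2^{-b\theta}\le2^{-b(\theta-r)}$. Hence
\[
Q(\mathcal E)\le2^m2^{-b(\theta-r)\eta m/4}=2^{-\Omega(n)}.
\]
The data-processing inequality for divergence and \eqref{div} now give
\[
P(\mathcal E)\le\frac{D(P\|Q)+1}{\log(1/Q(\mathcal E))}\to0.
\]
Thus, for every fixed $\eta$, all systems have at most $2\eta m$ bad positions with probability tending to one. The same then holds for some sequence $\eta_n\downarrow0$. With $d=\lceil2\eta_nm\rceil$, syndrome decoding recovers $\Pi_l$ as in Appendix A, and $f=o(n)$.

\ana{Analysis of Key Rate and Secrecy Leakage}
Lemma \ref{lem:s} applies under $Q$. Therefore
\[
\log m!-H_P(\Pi_l|\bm\Lambda)\le D(P_{\Pi_l\bm\Lambda}\|Q_{\Pi_l\bm\Lambda})\le D(P\|Q)=o(n).
\]
The syndromes have $Nf=o(n)$ bits in total, so $H(S_l|J^N)\ge\log m!-o(n)$. Since $H(S_l)\le\log m!=nr-o(n)$, the key rate $r$ is achievable.\qed

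\section*{Appendix D: Proof of Theorem \ref{th3}}
Put $C=I(Y;Z)$ and $V_l=(J_l,S_l)$. For $l\ne l'$, the pair $(V_l,Y_{l'}^n)$ has the same law as $(V_l,Z^n)$. By Fano's inequality,
\begin{equation}\label{cross}
H(S_l|J_l,Y_{l'}^n)=o(n).
\end{equation}

\subsection*{A. Converse Part of (i)}
The bound $R\le C$ is \eqref{basic}. For the other bound, we regard $(S_1,S_2)$ as a key agreed between systems 1 and 2, and argue as in \cite{ac,maurer}:
\begin{align*}
n(2R-\Delta)-o(n)&\le H(S_1,S_2|J^N)\le H(S_1|J_1)+H(S_2|V_1,J_2)\\
&\overset{\rm(a)}\le I(V_1;Y_2^n)+I(V_2;Y_1^n|V_1)+o(n)\\
&\overset{\rm(b)}\le I(V_1;Y_2^n)+I(Y_2^n;Y_1^n|V_1)+o(n)=nC+o(n).
\end{align*}
Here (a) uses \eqref{cross}, while (b) and the last equality use $V_1-Y_1^n-Y_2^n-V_2$.

\subsection*{B. Direct Part of (i)}
Let $0<R<\min\{C,(C+\Delta)/2\}$. Use the lists and syndromes of Appendix A with $U=Y$ and $R_I=0$, so that $r=C-2\epsilon$. Choose $\epsilon$ so small that $R\le r-\epsilon$ and $2R-r+\epsilon\le\Delta$. Put $J_l=(\Lambda_l,F_l)$ and $S_l=h_l(\Pi_l)$, where $h_1,\dots,h_N$ are independent random linear maps with $k=\lfloor nR\rfloor$ output bits. Let $S_l'$ consist of the first $k'=\min\{k,\lfloor n(r-R-\epsilon)\rfloor\}$ bits of $S_l$.

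Apply Lemma \ref{lem:h} to $S_l$ with $B=(F_1,\dots,F_N)$. Apply it also to $S_l'$, for each fixed $h_{l'}$, with $B=(F_1,\dots,F_N,S_{l'})$. It shows that the nonnegative quantities
\[
k-H(S_l|J^N)\qquad\text{and}\qquad k'-H(S_l'|S_{l'},J^N)
\]
have means at most $2^{-n\epsilon+o(n)}$ over the maps. Fix maps for which their sum over all $l\ne l'$ is $o(1)$. Then the key rate $R$ is achieved, and
\[
I(S_l;S_{l'}|J^N)\le k-H(S_l'|S_{l'},J^N)\le k-k'+o(1)\le n\Delta+O(1).
\]

\subsection*{C. Proof of (ii)}
By \eqref{basic}, both $H(S_l)$ and $I(V_l;Z^n)$ equal $nC+o(n)$. We first show that
\begin{equation}\label{suff}
I(X^n;Y_l^n|V_l)=o(n).
\end{equation}
Define $U$ from $V_l$ as in Appendix A. By \eqref{single},
\[
I(Y;Z|U)=C-I(Z;U)=o(1),\qquad I(X^n;Y_l^n|V_l)\le nI(X;Y|U).
\]
For a law $p$ on the support of $P_Y$, let $I_p$ denote mutual information under $p\,P_{XZ|Y}$. Suppose that $I_p(Y;Z)=0$, and let $y,y'$ lie in the support of $p$. The function
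\[
\phi(x)=\frac{P_{Y|X}(y|x)}{P_Y(y)}-\frac{P_{Y|X}(y'|x)}{P_Y(y')}
\]
is the density of $P_{X|Y=y}-P_{X|Y=y'}$ with respect to $P_X$. Since the two channels are identical, for every $z$ we have
\[
\mathbb E[\phi(X)P_{Y|X}(z|X)]=P_{Z|Y}(z|y)-P_{Z|Y}(z|y')=0.
\]
Taking $z=y$ and $z=y'$ gives $\mathbb E[\phi(X)^2]=0$. Hence $I_p(X;Y)=0$.

Both $I_p(X;Y)$ and $I_p(Y;Z)$ are continuous on the compact simplex of laws $p$. So for every $\eta>0$ there is $\kappa<\infty$ such that $I_p(X;Y)\le\eta+\kappa I_p(Y;Z)$ for all $p$. Averaging over $p=P_{Y|U=u}$ gives $I(X;Y|U)\le\eta+o(1)$, which proves \eqref{suff}.

For the lower bound on the pooled leakage, \eqref{suff} gives
\[
I(X^n;J_1)\ge I(X^n;V_1)-H(S_1)=n\big(I(X;Y_1)-C\big)-o(n).
\]
For $l\ge2$, put $G=(Y_1^n,\dots,Y_{l-1}^n)$. Then
\begin{align*}
I(X^n;J_l|J^{l-1})&\overset{\rm(c)}\ge I(X^n;J_l|G)\overset{\rm(d)}\ge I(X^n;V_l|G)-o(n)\\
&=I(X^n;Y_l^n|G)-I(X^n;Y_l^n|V_l,G)-o(n)\\
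&\overset{\rm(e)}\ge nI(X;Y_l|Y_1,\dots,Y_{l-1})-o(n),
\end{align*}
where
\begin{enumerate}[label=(\alph*),start=3]
\item follows from the Markov chain $J_l-X^n-G-J^{l-1}$;
\item follows from \eqref{cross};
\item follows from \eqref{suff}, since $I(X^n;Y_l^n|V_l,G)\le I(X^n,G;Y_l^n|V_l)=I(X^n;Y_l^n|V_l)$.
\end{enumerate}
Summing over $l$ gives the lower bound. For the upper bound,
\begin{align*}
I(X^n;J^N)&=I(X^n;J^N,S_1)-I(X^n;S_1|J^N)\\
&\le nI(X;Y_1,\dots,Y_N)-H(S_1|J^N)+H(S_1|J_1,X^n).
\end{align*}
Here $H(S_1|J^N)=nC+o(n)$ and $H(S_1|J_1,X^n)\le H(S_1|J_1,Z^n)=o(n)$.\qed

\section*{Appendix E: Proof of Theorem \ref{th4}}
Define $b$ and $m$ by \eqref{bm}, and let $J_l=\Lambda_l$ and $S_l=\Pi_l$, with no syndrome and no hashing. For any block quantizer, Lemma \ref{lem:s} gives uniformity and perfect secrecy, and \eqref{stirling} gives the rate. It remains to choose the quantizer and the decoder.

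For (i), choose a finite-valued function $U$ of $Y$ and a small $\epsilon>0$ with $\theta=I(Z;U)-\epsilon>r$. Use the quantizer of Lemma \ref{lem:q} and the estimate $\widetilde\Pi$ of Appendix A. By \eqref{bad}, each entry is wrong with probability $o(1)$.

For (ii), first let the alphabets be finite, and take $A_j=Y_{[j]}$. We use \cite[Theorem 1]{cmk}, which states the following. Draw $m$ i.i.d.\ pairs from a law on finite alphabets, which may depend on $m$, and reorder the first components by an independent uniform permutation. If the cycle mutual information of that law exceeds $2\log m$ by an amount tending to infinity, then the permutation can be recovered with probability $1-o(1)$. Our decoder obtains exactly this model by reordering $\Lambda$ uniformly at random. The quantity \eqref{cycle} is additive over independent pairs, and
\[
bI^\circ(Y;Z)-2\log m\ge b\big(I^\circ(Y;Z)-2r\big)\to\infty.
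\]
Thus $\Pi$ is recovered with probability $1-o(1)$. The random reordering can be fixed at its best value.

For general alphabets, quantize $Y$ and $Z$ by increasing finite partitions that generate their $\sigma$-fields. The densities $g_q$ of the quantized pairs converge to $g$ in $L^1(P_YP_Z)$ by martingale convergence, so $\sqrt{g_q}\to\sqrt g$ in $L^2(P_YP_Z)$. The integral operators with these kernels converge in the Hilbert--Schmidt norm, and hence in the Schatten 4-norm. The double integral in \eqref{cycle} is the fourth power of the latter norm. Therefore some finite quantization has cycle mutual information greater than $2r$, and the finite case applies.\qed

\begin{thebibliography}{99}
\bibitem{willems} F. Willems, T. Kalker, J. Goseling, and J.-P. Linnartz, ``On the capacity of a biometrical identification system,'' Proc.\ IEEE ISIT, 2003.
\bibitem{itw} T. Ignatenko and F. M. J. Willems, ``Fundamental limits for privacy-preserving biometric identification systems that support authentication,'' IEEE Trans.\ Inf.\ Theory, vol.\ 61, 2015.
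\bibitem{ac} R. Ahlswede and I. Csisz\'ar, ``Common randomness in information theory and cryptography, Part I: Secret sharing,'' IEEE Trans.\ Inf.\ Theory, vol.\ 39, 1993.
\bibitem{maurer} U. M. Maurer, ``Secret key agreement by public discussion from common information,'' IEEE Trans.\ Inf.\ Theory, vol.\ 39, 1993.
\bibitem{gk} O. G\"unl\"u and G. Kramer, ``Privacy, secrecy, and storage with multiple noisy measurements of identifiers,'' IEEE Trans.\ Inf.\ Forensics Security, vol.\ 13, 2018.
\bibitem{yy} V. Yachongka and H. Yagi, ``Biometric identification systems with both chosen and generated secret keys by allowing correlation,'' arXiv:2206.14356, 2022.
\bibitem{boyen} X. Boyen, ``Reusable cryptographic fuzzy extractors,'' Proc.\ ACM CCS, pp.\ 82--91, 2004.
\bibitem{kusters17} L. Kusters, T. Ignatenko, F. M. J. Willems, R. Maes, E. van der Sluis, and G. Selimis, ``Security of helper data schemes for SRAM-PUF in multiple enrollment scenarios,'' Proc.\ IEEE ISIT, 2017.
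\bibitem{kgw} L. Kusters, O. G\"unl\"u, and F. M. J. Willems, ``Zero secrecy leakage for multiple enrollments of physical unclonable functions,'' Proc.\ Symp.\ Inf.\ Theory and Signal Process.\ in the Benelux, 2018.
\bibitem{gunlu} O. G\"unl\"u, ``Multi-entity and multi-enrollment key agreement with correlated noise,'' IEEE Trans.\ Inf.\ Forensics Security, vol.\ 16, 2021; arXiv:2005.08210.
\bibitem{lai} L. Lai, S.-W. Ho, and H. V. Poor, ``Privacy--security trade-offs in biometric security systems, Part II: Multiple use case,'' IEEE Trans.\ Inf.\ Forensics Security, vol.\ 6, 2011.
\bibitem{kw} L. Kusters and F. M. J. Willems, ``Secret-key capacity regions for multiple enrollments with an SRAM-PUF,'' IEEE Trans.\ Inf.\ Forensics Security, vol.\ 14, 2019.
\bibitem{canetti} R. Canetti, B. Fuller, O. Paneth, L. Reyzin, and A. Smith, ``Reusable fuzzy extractors for low-entropy distributions,'' Proc.\ EUROCRYPT, 2016.
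\bibitem{panja} S. Panja, S. Jiang, and R. Safavi-Naini, ``Robust and reusable fuzzy extractors for low-entropy rate randomness sources,'' arXiv:2405.04021, 2024.
\bibitem{liu} H. Liu, Y. Wang, Y. Ren, and Y. Chen, ``Bipartite graph matching based secret key generation,'' Proc.\ IEEE INFOCOM, 2021.
\bibitem{cmk} D. Cullina, P. Mittal, and N. Kiyavash, ``Fundamental limits of database alignment,'' Proc.\ IEEE ISIT, 2018; arXiv:1805.03829.
\bibitem{sge} F. Shirani, S. Garg, and E. Erkip, ``A concentration of measure approach to database de-anonymization,'' Proc.\ IEEE ISIT, 2019.
\bibitem{dck} O. E. Dai, D. Cullina, and N. Kiyavash, ``Database alignment with Gaussian features,'' Proc.\ AISTATS, 2019.
\bibitem{vg} L. R. Varshney and V. K. Goyal, ``Toward a source coding theory for sets,'' Proc.\ Data Compression Conf., 2006.
\bibitem{hayashi} M. Hayashi, ``General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel,'' IEEE Trans.\ Inf.\ Theory, vol.\ 52, 2006.
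\bibitem{cuff} P. Cuff, ``Distributed channel synthesis,'' IEEE Trans.\ Inf.\ Theory, vol.\ 59, 2013.
\bibitem{bbcm} C. H. Bennett, G. Brassard, C. Cr\'epeau, and U. M. Maurer, ``Generalized privacy amplification,'' IEEE Trans.\ Inf.\ Theory, vol.\ 41, pp.\ 1915--1923, 1995.
\end{thebibliography}
\end{document}
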